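\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{Simplify the Theory of Covariate-Adjusted Area Under the Curve
Estimation for Recurrent Events Through an Exact Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the curve (AUC) of the mean cumulative function measures the
burden of recurrent events in a clinical trial. Sun et al.\ (2024) introduced a
covariate-adjusted estimator of the ratio of two such areas. Their main theorem
gives its asymptotic normality and a consistent variance estimator, with one
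formula for simple and covariate-adaptive randomization. We give an elementary,
self-contained proof. The estimation error is written exactly as a weighted
average, the weight is handled by a second moment calculation, and the
randomization is handled by a characteristic function calculation. No influence
function expansion is assumed, and no martingale theory, weak convergence of
processes, or functional delta method is used. We also state the conditions that
the original theorem leaves implicit, and show by example that the restrictions
on the covariates, the design, and the death times cannot be dropped.
\end{abstract}

\noindent\textbf{Keywords} Area Under the Curve $\cdot$ Covariate-Adaptive
Randomization $\cdot$ Ghosh--Lin Estimator $\cdot$ Leave-One-Out Stability
$\cdot$ Recurrent Events

\section{Introduction}

Patients with a chronic disease may experience the same event many times before
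death or the end of follow-up. The mean cumulative function (MCF) records the
expected number of events by each time, and \citet{ghosh} estimated it without a
model. \citet{claggett} proposed comparing treatments through the area under this
curve. \citet{sun} then used baseline covariates to make the comparison more
precise, by regressing estimated influence functions on them as \citet{ye24} had
done for the log-rank test. Theorem 1 of \citet{sun} asserts that the resulting
inference is valid under simple and covariate-adaptive randomization alike.

The proof in \citet{sun} is an outline resting on two outside sources. It takes
an influence function expansion for independent observations from \citet{mccaw},
and it refers to the log-rank argument of \citet{ye24} for the limit
distribution. The expansion is the harder part. The compensated recurrent event
process is generally not a martingale, because only its marginal rate is
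subtracted, and \citet{ghosh} accordingly work with empirical processes. Under
covariate-adaptive randomization the observations are also dependent. For the
Kaplan--Meier estimator, \citet{wang} deal with this dependence by proving a
functional central limit theorem under stratified randomization. \citet{zhai}
obtain functional limits for the restricted mean survival time under a class of
designs that includes minimization.

We show that no limit theorem for processes is needed beyond the elementary
Glivenko--Cantelli argument. The error of the estimated AUC in an arm is exactly
an average of integrals $\int\hat w\,dL_i$. Here $L_i$ involves only subject $i$,
and $\hat w$ is the Kaplan--Meier curve divided by the fraction at risk. Deleting
a subject moves $\hat w$ by $O(1/n)$, so expanding a square shows that $\hat w$
can be replaced by its limit. After adjustment, a subject's contribution has the
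same stratum mean in both arms. Its characteristic function then gives the normal
limit for all designs at once.

The individual devices are known. The identity comes from Duhamel's equation
\citep{gill}, and \citet{vdl} combined exact identities with empirical process
theory to study nonparametric estimators. The second moment calculation comes
from algorithmic stability \citep{bousquet,feldman}. We use the ``double
centering'' form in \citet{chen}, who employed it to avoid Donsker conditions for
independent data. Conditioning on strata and assignments follows \citet{bugni}
and \citet{ye23,ye24}, and the use of residuals orthogonal to the strata is due
to the latter authors. Our contribution is to combine these devices into a short
and complete proof. Each is proved where it is used.

Section~\ref{sec:auc} defines the estimator and states the theorem.
Section~\ref{sec:ex} examines the conditions through three examples, and
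Section~\ref{sec:disc} discusses the scope of the argument. The full proof is in
the Supplementary Materials at the end of this paper.

\section{Area Under the Mean Cumulative Function}\label{sec:auc}

\subsection{Data and estimand}

Quantities belonging to arm $j\in\{0,1\}$ carry the index $j$, which we omit when
the arm is fixed. Under a given arm, a subject has a death time $D$, a censoring
time $C$, and a recurrent event count $N^*(t)$ that stays constant after $D$. We
observe $T=C\wedge D$, $\delta=\I(D\le C)$, and $N(t)=N^*(t\wedge C)$. Put
\[
Y(t)=\I(T\ge t),\quad N^D(t)=\delta\,\I(T\le t),\quad
y(t)=\Pr(T\ge t),\quad S(t)=\Pr(D\ge t).
\]
Let $A$ be the cumulative hazard of $D$, let $\mu(t)=\E N^*(t)$ be the MCF, and
let $d\Lambda=d\mu/S$. Integrals without limits are over $[0,\tau]$ for a fixed
$\tau$. The AUC and the treatment effect are
\[
U=\int\mu(t)\,dt=\int(\tau-u)S(u)\,d\Lambda(u),\qquad R=\log(U_1/U_0).
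\]

Let $X^*$ be the vector of baseline covariates and $Z$ the randomization stratum.
Let $W$ collect $Z$, $X^*$, and the potential outcomes $(N^*,D,C)$ under both
arms. The subjects $W_1,\dots,W_n$ are independent copies of $W$, and subject $i$
is assigned to arm $I_i$. The numbers of subjects in arm $j$, in stratum $z$, and
in both are $n_j$, $n_z$, and $n_{zj}$. The target allocation proportions are
$\pi_1\in(0,1)$ and $\pi_0=1-\pi_1$, and $\hat\pi_j=n_j/n$.

\citet{sun} do not list regularity conditions. We use the following.
\begin{itemize}
\item[(C1)] In each arm, $C$ is independent of $(N^*,D)$, $D$ has no atom in
$[0,\tau]$, $y(\tau)>0$, $\E N(\tau)^2<\infty$, and $U>0$.
\item[(C2)] $Z$ has finitely many levels, with probabilities $p_z>0$. Given
$(Z_1,\dots,Z_n)$, the vector $(I_1,\dots,I_n)$ is independent of
$(W_1,\dots,W_n)$. For each $z$, $n_{z1}-\pi_1n_z=O_p(\sqrt n)$.
\item[(C3)] $X^*$ has a finite nonsingular covariance matrix $\Sigma_X$, and each
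indicator $\I(Z=z)$ is an affine function of $X^*$.
\end{itemize}
Simple randomization satisfies (C2) with $Z$ constant, and the second part of
(C3) is then automatic. Condition (C2) also covers stratified permuted blocks and
Pocock--Simon minimization in the form analyzed by \citet{hu}. The imbalances may
be dependent across strata and need not have a limit distribution. Positivity of
$y(\tau)$ and (C3) are assumed in the theorem of \citet{ye24} on which
\citet{sun} rely. That theorem imposes no rate of balance, but
Section~\ref{sec:rate} shows that the AUC result is false without one.

\subsection{Nonparametric Covariate Adjustment}

\subsubsection{Preparation}

Fix an arm, label its subjects $1,\dots,m$, and write $\Pm$ for the average over
them. Set
\[
\hat y=\Pm Y,\quad d\hat\Lambda=\frac{\Pm\,dN}{\hat y},\quad
d\hat A=\frac{\Pm\,dN^D}{\hat y},\quad
\hat S(t)=\prod_{u<t}\{1-\Delta\hat A(u)\},\quad
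\hat U=\int(\tau-u)\hat S\,d\hat\Lambda .
\]
Define $dM=dN-Y\,d\Lambda$ and $dM^D=dN^D-Y\,dA$. Both have mean zero, because
independent censoring gives
\[
\E\,dN(u)=\Pr(C\ge u)\,d\mu(u)=y\,d\Lambda,\qquad
\E\,dN^D(u)=\Pr(C\ge u)S(u)\,dA(u)=y\,dA .
\]
With $H(u)=\int_{(u,\tau]}(\tau-t)S(t)\,d\Lambda(t)$, let
\begin{equation}\label{eq:psi}
\psi=\int\frac{(\tau-u)S(u)}{y(u)}\,dM(u)-\int\frac{H(u)}{y(u)}\,dM^D(u).
\end{equation}
This is $P-Q$ in the notation of \citet{sun}. By (C1), $\E\psi=0$ and
$\E\psi^2<\infty$. The estimate $\hat\psi_i$ uses
$(\hat y,\hat S,\hat\Lambda,\hat A)$ in place of $(y,S,\Lambda,A)$ throughout,
including in $H$, $M_i$, and $M_i^D$.

\subsubsection{Covariate-Adjusted AUCs}

Let $X_i=X_i^*-\bar X$, where $\bar X$ is the mean over all $n$ subjects, and let
$\hat\Sigma_X=n^{-1}\sum_iX_iX_i^T$. The derived outcomes and their regression
coefficients are
\[
\hat O_i=\frac{\hat\pi_{1-j}}{\hat U_j}\hat\psi_{ij}\quad\text{for }I_i=j,
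\qquad
\hat\beta_j=\Big(\sum_{i:I_i=j}X_iX_i^T\Big)^{-1}\sum_{i:I_i=j}X_i\hat O_i,
\qquad \hat b=\hat\beta_0+\hat\beta_1 .
\]
Regressing the two terms of \eqref{eq:psi} separately and subtracting gives the
same coefficients. With $\hat R=\log(\hat U_1/\hat U_0)$, define
\begin{align*}
\hat{\mathcal A}&=\frac1n\sum_{i=1}^n
 \{I_iX_i^T\hat\beta_1-(1-I_i)X_i^T\hat\beta_0\},
&\hat R^{(a)}&=\hat R-\frac{\hat{\mathcal A}}{\hat\pi_0\hat\pi_1},\\
\hat\sigma_{CL}^2&=\frac1n\sum_{i=1}^n\hat O_i^2
 -\hat\pi_0\hat\pi_1\,\hat b^T\hat\Sigma_X\hat b,
&\hat{\mathcal U}_{CL}&=\hat\pi_0\hat\pi_1\{\hat R^{(a)}-R\},
\end{align*}
and $\mathcal T_{CL}=\sqrt n\,\hat{\mathcal U}_{CL}/\hat\sigma_{CL}$. Any value
may be assigned where an expression is undefined. The population counterparts are
\[
O_j=\frac{\pi_{1-j}}{U_j}\psi_j,\qquad
\beta_j=\Sigma_X^{-1}\operatorname{cov}(X^*,O_j),\qquad b=\beta_0+\beta_1,\qquad
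\sigma_L^2=\pi_0\E O_0^2+\pi_1\E O_1^2 .
\]

We have corrected one normalization. \citet{sun} multiply $\hat R^{(a)}-R$ by
$n_0n_1/n$, which makes their limiting variance grow like $n^2$. Our $\hat O_i$,
$\hat\beta_j$, $\hat{\mathcal A}$, $\hat{\mathcal U}_{CL}$, and $\hat\sigma_{CL}$
are theirs divided by $n$. The estimator, test statistic, and confidence interval
are unchanged. Their theorem then reads as follows.

\begin{theorem}\label{thm}
Assume (C1)--(C3). Whether $R=0$ or $R\ne0$, and for every randomization scheme
satisfying (C2),
\[
\sqrt n\,\hat{\mathcal U}_{CL}\dto N(0,\sigma_{CL}^2),\qquad
\hat\sigma_{CL}^2\pto\sigma_{CL}^2,\qquad\text{where }\
\sigma_{CL}^2=\sigma_L^2-\pi_0\pi_1\,b^T\Sigma_Xb .
\]
Hence $\mathcal T_{CL}\dto N(0,1)$ whenever $\sigma_{CL}>0$.
\end{theorem}

The proof occupies Sections~\ref{sec:cons}--\ref{sec:proof} of the Supplementary
Materials. It follows that
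$\hat R^{(a)}\pm z_{\alpha/2}\hat\sigma_{CL}/(\sqrt n\,\hat\pi_0\hat\pi_1)$
covers $R$ with limiting probability $1-\alpha$. The variance formula also gives
$\sigma_{CL}^2\le\sigma_L^2$, with equality only when $b=0$.

\section{Examples}\label{sec:ex}

Each example violates one condition and makes the conclusion fail. None is needed
for the proof. All three have $\pi_1=1/2$ and no censoring in $[0,\tau]$.

In the first two, $\tau=4$, nobody dies by $\tau$, and $Z=\pm1$ with equal
probability. Each subject has one event, at time $2$ in arm 0 and at time $2-Z$
in arm 1. Thus $U_0=U_1=2$ and $R=0$. Let $a$ be the mean of $Z_i$ in arm 1 and
$\bar Z$ its overall mean. Then $\hat U_0=2$, $\hat U_1=2+a$,
$\hat\psi_{i0}=0$, and $\hat\psi_{i1}=Z_i-a$.

\subsection{Strata Omitted from the Adjustment}

Use permuted blocks of size four stratified by $Z$, and let $X^*$ be standard
normal and independent of $Z$. Then $\hat b\pto0$ and
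$\hat\sigma_{CL}^2\pto1/32$. Blocking gives $a=\bar Z+O_p(1/n)$, so
$\sqrt n\,\hat{\mathcal U}_{CL}=\sqrt n\,\bar Z/8+o_p(1)$. Therefore
$\mathcal T_{CL}\dto N(0,1/2)$.

\subsection{Balance Without a Rate}\label{sec:rate}

Let $X^*=Z$. Draw one fair random sign $s$, and then assign subjects
independently to arm 1 with probability $(1+sn^{-1/8}Z_i)/2$. This design has
$\E(I_i\mid Z_1,\dots,Z_n)=1/2$ and $n_{z1}/n_z\pto1/2$, so it meets condition
(D) of \citet{ye24}. However, $a=sn^{-1/8}+O_p(n^{-1/2})$, and
\[
\hat R^{(a)}=\log\Big(1+\frac a2\Big)
-\frac{a-\bar Z}{2+a}\cdot\frac{1-a^2}{1-a^2+(a-\bar Z)^2}
=\frac{n^{-1/4}}8+O_p(n^{-3/8}).
\]
Since $\hat\sigma_{CL}^2\pto1/64$, the statistic $\mathcal T_{CL}$ diverges under
the null hypothesis.

\subsection{Tied Death Times}

Take $\tau=3$, simple randomization, and a standard normal $X^*$ independent of
the outcomes. In either arm, a subject dies without events at time 1 with
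probability $1/2$, and otherwise survives past $\tau$ with one event at time 2.
Then $\hat U=\Pm\I(D>1)$, whereas
$\hat\psi_i=\hat U\{\I(D_i>1)-\hat U\}$. In the limit this is half of the true
influence function, and $\mathcal T_{CL}\dto N(0,4)$. Continuity of $D$ is thus
built into formula \eqref{eq:psi}.

\section{Discussion}\label{sec:disc}

The proof needs only second moments. It allows arbitrary dependence among a
subject's recurrent events and death, and it allows atoms in the recurrent event
and censoring times. The limit theorems it takes for granted are the law of large
numbers and the central limit theorem for independent, identically distributed
real variables.

The same proof gives the companion result of \citet{sun} for the difference of
AUCs. In Section~\ref{sec:proof}, replace $\hat\pi_0\hat\pi_1(\hat R-R)$ by
$(\hat\pi_0\hat\pi_1)^{1/2}\{\hat U_1-\hat U_0-(U_1-U_0)\}$, take
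$O_j=(\pi_{1-j}/\pi_j)^{1/2}\psi_j$ with its sample version, and omit the
expansion of the logarithm.

Like \citet{ye24}, we require a positive probability of being at risk at $\tau$.
We make no claim about the boundary case $y(\tau)=0$, which arises in the
simulations of \citet{sun} and would need separate control of the tail.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Let $\G$ be the $\sigma$-field generated by all strata and assignments, and write
$\E_\G$ for expectation given $\G$. By (C2), given $\G$ the $W_i$ are
independent, and $W_i$ has the law of $W$ given $Z=Z_i$. The supremum norm on
$[0,\tau]$ is $\|\cdot\|$. For functions, $\hat f\to f$ means
$\|\hat f-f\|\pto0$. Sections~\ref{sec:cons} and~\ref{sec:lin} concern a fixed
arm $j$, with $m=n_j$. We twice use the inequality
\begin{equation}\label{eq:prod}
\Big|\prod_ka_k-\prod_ka_k'\Big|\le\sum_k|a_k-a_k'|
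\qquad\text{for }a_k,a_k'\in[0,1].
\end{equation}

\section{Consistency of the Derived Outcomes}\label{sec:cons}

By (C2), $m/n\pto\pi_j$ and $\hat p_z=n_{zj}/m=p_z+O_p(n^{-1/2})$. For a function
$g$ of $W$, we have $\Pm g=\sum_z\hat p_z\bar g_z$, where, given $\G$, $\bar g_z$
is the mean of $n_{zj}$ independent, identically distributed terms. The law of
large numbers and Chebyshev's inequality give
\begin{equation}\label{eq:lln}
\Pm g-\E g=o_p(1)\ \text{ if }\E|g|<\infty,\qquad
\Pm g-\E g=O_p(n^{-1/2})\ \text{ if }\E g^2<\infty .
\end{equation}
For an integrable monotone process $g(t)$, the first statement is uniform on
$[0,\tau]$. Indeed, choose a finite grid such that $\E g$ varies by at most
$\epsilon$ on each open interval between neighboring points. Apply
\eqref{eq:lln} to $g(t)$ and $g(t\pm)$ at the grid points, and use monotonicity
in between. In particular, $\hat y\to y$.

\begin{lemma}\label{lem:cons}
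$\hat S\to S$, $\hat U\pto U$, and $\Pm(\hat\psi-\psi)^2\pto0$.
\end{lemma}

\begin{proof}
If $\hat f\to f$, where $f\ge0$ is bounded and nonrandom, then, as functions of
$t$,
\begin{equation}\label{eq:int}
\int_{[0,t]}\hat f\,d\hat\Lambda\to\int_{[0,t]}f\,d\Lambda,\qquad
\int_{[0,t]}\hat f\,d\hat A\to\int_{[0,t]}f\,dA .
\end{equation}
To see this, note that the first integral is within
$\|\hat f/\hat y-f/y\|\,\Pm N(\tau)=o_p(1)$ of $\Pm\int_{[0,t]}(f/y)\,dN$. The
process being averaged is monotone with mean $\int_{[0,t]}f\,d\Lambda$. The
second statement follows in the same way from $N^D$.

Taking $\hat f=f=1$ gives $\hat A\to A$. Deaths in $[0,\tau]$ are almost surely
untied, so $\hat A$ has at most $m$ jumps, each at most $1/\{m\hat y(\tau)\}$. By
\eqref{eq:prod} and $|e^{-x}-(1-x)|\le x^2$ for $x\ge0$,
\[
|\hat S(t)-e^{-\hat A(t-)}|\le 1/\{m\,\hat y(\tau)^2\}.
\]
Hence $\hat S\to e^{-A}=S$, and \eqref{eq:int} gives $\hat U\pto U$ and
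$\hat H\to H$. Both integrands in \eqref{eq:psi} are therefore estimated
uniformly consistently. Since
$\int\hat f\,d\hat M_i=\int\hat f\,dN_i-\int_{[0,T_i\wedge\tau]}\hat f\,d\hat\Lambda$,
and likewise for $\hat M_i^D$, \eqref{eq:int} yields
$|\hat\psi_i-\psi_i|\le\epsilon_n\{1+N_i(\tau)\}$ with one $\epsilon_n=o_p(1)$
for all $i$. Square, average, and apply \eqref{eq:lln}.
\end{proof}

\section{Linearization of the Unadjusted AUC}\label{sec:lin}

\begin{lemma}\label{lem:lin}
$\hat U-U=\Pm\psi+o_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $w=S/y$, $\hat w=\hat S/\hat y$, and $dL=(\tau-u)\,dM-(H/S)\,dM^D$, so that
$\psi=\int w\,dL$. The signed measure $L$ has mean zero. Its total variation
$|L|$ is at most a constant times $1+N(\tau)$, so $\E|L|^2<\infty$.

\medskip\noindent\emph{Step 1: an exact identity.}
Suppose that $\hat y(\tau)>0$. The step function $\hat S$ drops by
$\hat S(u)\Delta\hat A(u)$ just after $u$, and $1/S=e^A$ is continuous. The
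product rule gives
\[
\frac{\hat S(t)}{S(t)}-1=-\int_{[0,t)}\frac{\hat S}{S}\,d(\hat A-A).
\]
Also $d(\hat\Lambda-\Lambda)=\Pm\,dM/\hat y$ and
$d(\hat A-A)=\Pm\,dM^D/\hat y$. By Fubini's theorem,
\begin{align*}
\hat U-U
&=\int(\tau-u)\hat S\,d(\hat\Lambda-\Lambda)
 +\int\Big\{\frac{\hat S(t)}{S(t)}-1\Big\}(\tau-t)S(t)\,d\Lambda(t)\\
&=\int(\tau-u)\hat S\,d(\hat\Lambda-\Lambda)
 -\int\frac HS\,\hat S\,d(\hat A-A)
 \;=\;\frac1m\sum_{i=1}^m\int\hat w\,dL_i .
\end{align*}
It remains to show that $m^{-1}\sum_i\int(\hat w-w)\,dL_i=o_p(n^{-1/2})$.

\medskip\noindent\emph{Step 2: deleting a subject.}
Let $c=y(\tau)/2$. For a set $B\subset\{1,\dots,m\}$ of deleted subjects, define
\[
y_B(u)=\max\Big\{c,\ \frac1m\sum_{k\notin B}Y_k(u)\Big\},\qquad
f_B(u)=\frac1{y_B(u)}\prod_{k\notin B:\,T_k<u}
 \Big\{1-\frac{\delta_k}{m\,y_B(T_k)}\Big\}-w(u).
\]
Each factor lies in $[0,1]$ because $Y_k(T_k)=1$, so $\|f_B\|\le1/c$. Since
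deaths are untied, $f_\emptyset=\hat w-w$ on the event $\hat y(\tau)\ge c$, whose
probability tends to one. Thus $\|f_\emptyset\|\pto0$ by Lemma~\ref{lem:cons},
and $\E\|f_\emptyset\|^2\to0$ by bounded convergence.

Deleting one more subject changes $1/y_B$ by at most $1/(mc^2)$. It therefore
changes each remaining factor by at most $1/(m^2c^2)$. It also removes at most
one factor, which is within $1/(mc)$ of 1. By \eqref{eq:prod},
\begin{equation}\label{eq:stab}
\|f_B-f_{B\cup\{k\}}\|\le K/m,\qquad K=3/c^3 .
\end{equation}

\medskip\noindent\emph{Step 3: expanding a square.}
Let $\ell_z=\E(L\mid Z=z)$, $L_i^\circ=L_i-\ell_{Z_i}$, and
$v^2=\max_z\E(|L-\ell_z|^2\mid Z=z)<\infty$. Put
$g_i=\int f_{\{i\}}\,dL_i^\circ$. Since $\sum_zp_z\ell_z=\E L=0$,
\[
\frac1m\sum_i\int f_\emptyset\,dL_i
=\sum_z(\hat p_z-p_z)\int f_\emptyset\,d\ell_z
+\frac1m\sum_i\int(f_\emptyset-f_{\{i\}})\,dL_i^\circ
+\frac1m\sum_ig_i .
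\]
The first term is $O_p(n^{-1/2})\,o_p(1)$. The second is $O_p(1/n)$ by
\eqref{eq:stab}.

For the third, let $g_{ik}=\int f_{\{i,k\}}\,dL_i^\circ$ for $i\ne k$. Given $\G$
and all subjects other than $i$, both $g_i$ and $g_{ik}$ have mean zero, while
$g_{ki}$ is fixed. So $\E_\G(g_ig_{ki})=\E_\G(g_{ik}g_{ki})=0$, and by symmetry
$\E_\G(g_kg_{ik})=0$. With \eqref{eq:stab}, this gives
\[
\E_\G(g_ig_k)=\E_\G\{(g_i-g_{ik})(g_k-g_{ki})\}\le K^2v^2/m^2 .
\]
Given $\G$, $f_{\{i\}}$ is independent of $L_i^\circ$, so
$\E_\G g_i^2\le v^2\E_\G\|f_{\{i\}}\|^2$. Using \eqref{eq:stab} once more,
\[
\E_\G\Big(\frac1{\sqrt m}\sum_ig_i\Big)^2
\le v^2\,\E_\G\big(\|f_\emptyset\|+K/m\big)^2+K^2v^2/m\ \pto\ 0 .
\]
By the conditional Chebyshev inequality, the third term is $o_p(n^{-1/2})$.
\end{proof}

\section{Proof of Theorem \ref{thm} in the Main Text}\label{sec:proof}

Translating $X^*$ changes none of the statistics, so assume $\E X^*=0$.

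\medskip\noindent\emph{Step 1: the variance estimator.}
By Lemma~\ref{lem:cons}, the mean of $(\hat O_i-O_{ij})^2$ over arm $j$ tends to
zero in probability, and $X_i-X_i^*=-\bar X\pto0$. By the Cauchy--Schwarz
inequality and \eqref{eq:lln}, the arm means of $X_iX_i^T$, $X_i\hat O_i$, and
$\hat O_i^2$ converge in probability to $\Sigma_X$, $\E(X^*O_j)$, and $\E O_j^2$.
Hence $\hat\beta_j\pto\beta_j$ and $\hat\sigma_{CL}^2\pto\sigma_{CL}^2$.

\medskip\noindent\emph{Step 2: reduction to one sum.}
By Lemma~\ref{lem:lin} and \eqref{eq:lln},
$\log(\hat U_j/U_j)=n_j^{-1}\sum_{i:I_i=j}\psi_{ij}/U_j+o_p(n^{-1/2})$. Since
$\sum_iX_i=0$, we also have
$\hat{\mathcal A}=n^{-1}\sum_i(I_i-\hat\pi_1)\hat b^TX_i^*$. The arm means of
$\psi_{ij}$ and $X_i^*$ are $O_p(n^{-1/2})$ by \eqref{eq:lln}. We may therefore
replace the coefficients $\hat\pi_j$ and $\hat b$ by their limits in
$\hat{\mathcal U}_{CL}=\hat\pi_0\hat\pi_1(\hat R-R)-\hat{\mathcal A}$ to obtain
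\[
\sqrt n\,\hat{\mathcal U}_{CL}=\frac1{\sqrt n}\sum_{i=1}^n\xi_{i,I_i}+o_p(1),
\qquad \xi_1=O_1-\pi_0b^TX^*,\quad \xi_0=-O_0+\pi_1b^TX^*,
\]
where $\xi_{i,j}$ is subject $i$'s copy of $\xi_j$. The difference
$\xi_1-\xi_0=O_0+O_1-b^TX^*$ is a least squares residual, orthogonal to $1$ and
$X^*$. By (C3), it is orthogonal to every $\I(Z=z)$. Thus $\E(\xi_0\mid Z)$ and
$\E(\xi_1\mid Z)$ are the same function $h(Z)$, and $\E h(Z)=0$.

\medskip\noindent\emph{Step 3: the normal limit.}
Let $\phi_{zj}$ and $s_{zj}^2$ be the characteristic function and variance of
$\xi_j-h(Z)$ given $Z=z$. Conditional independence gives, for real $t$,
\[
\E_\G\exp\Big(\frac{\mathrm{i}t}{\sqrt n}\sum_{i}\xi_{i,I_i}\Big)
=\exp\Big\{\frac{\mathrm{i}t}{\sqrt n}\sum_{i}h(Z_i)\Big\}
 \prod_{z,j}\phi_{zj}(t/\sqrt n)^{n_{zj}} .
\]
Here $\phi_{zj}(t/\sqrt n)=1-t^2s_{zj}^2/(2n)+o(1/n)$ and
$n_{zj}/n\pto p_z\pi_j$. So the product converges in probability to the constant
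$\exp(-\frac{t^2}2\sum_{z,j}p_z\pi_js_{zj}^2)$. Being bounded by 1 in modulus, it
also converges in $L^1$. The first factor has modulus 1, and its expectation
tends to $\exp\{-\frac{t^2}2\E h(Z)^2\}$ by the ordinary central limit theorem.
Taking expectations and applying L\'evy's continuity theorem, we find that
$\sqrt n\,\hat{\mathcal U}_{CL}$ has a centered normal limit with variance
\begin{align*}
\E h(Z)^2+\sum_{z,j}p_z\pi_js_{zj}^2
&=\pi_0\E\xi_0^2+\pi_1\E\xi_1^2\\
&=\sigma_L^2-2\pi_0\pi_1\,b^T\Sigma_X(\beta_0+\beta_1)
 +\pi_0\pi_1(\pi_0+\pi_1)\,b^T\Sigma_Xb=\sigma_{CL}^2 .
\end{align*}
If $\sigma_{CL}>0$, Step 1 and Slutsky's theorem give
$\mathcal T_{CL}\dto N(0,1)$. \qed

\end{document}
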